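# Small sample spaces without the union bound, with applications to derandomized rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Any probability distribution can be replaced by a list of $O(\epsilon^{-2}\log m)$ samples without changing the expectations of $m$ given $[0,1]$-valued tests by more than $\epsilon$. We show that $m$ can be removed from this bound when the tests are local. If each test reads at most $r$ variables and each variable is read by at most $\Delta$ tests, then $O(r\epsilon^{-2}\log 2\Delta)$ assignments suffice, whatever the number of variables, their ranges, and the dependence between them. The assignments are spliced together from samples and need not lie in the support of the distribution. They can be computed deterministically from any given larger sample space, using polynomially many operations on real numbers.

In particular, random-hyperplane rounding on a graph of maximum degree $\Delta$ can be replaced by a list of $O(\epsilon^{-2}\log 2\Delta)$ cuts that cuts every edge with the correct frequency up to $\pm\epsilon$. This size is optimal up to a constant factor for all $\Delta\ge4$ and all sufficiently small $\epsilon$.

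## 1 Introduction

A standard way to derandomize a rounding algorithm is to find a short list of outcomes that behaves like the random outcome, and then to try every member of the list. Engebretsen, Indyk and O'Donnell [EIO02] did this for algorithms that round a semidefinite program with a random hyperplane. They reduce the dimension of the solution vectors with a deterministic Johnson-Lindenstrauss map and enumerate hyperplanes in the smaller space.

Their two main applications behave differently. The MAXCUT algorithm of [GW95] needs the list to be accurate only on average over the edges, and a constant number of hyperplanes is enough. For the coloring algorithm of [KMS98] they use a list that is accurate on *every* edge, and its length grows with the number $n$ of vertices. This suggests a question. Must a list that is accurate on every edge grow with $n$, or can its length be bounded in terms of the maximum degree?

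A list of hyperplanes must grow, even when the graph is a matching. Take $q$ orthonormal vectors, and for each pair of them create a separate edge whose endpoints carry these two vectors. A random hyperplane cuts each edge with probability $1/2$. But fewer than $\log_2q$ hyperplanes give two of the vectors the same sign pattern, so some edge is never cut. Mapping the vectors to a smaller space first does not help.

In this paper we show that the growth disappears once the list may contain arbitrary cuts. The result has nothing to do with hyperplanes. Let $X_1,\dots,X_n$ have *any* joint distribution. Consider tests with values in $[0,1]$, each reading at most $r$ variables, such that each variable is read by at most $\Delta$ tests. We prove (Theorem 1) that for every $k$ there are $k$ assignments on which every test of expectation $p$ has average at least

$$p-O\!\left(\sqrt{\frac{p\,r\log 2\Delta}{k}}\right).$$

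This is the guarantee given by the Chernoff bound and the union bound, with $r\log2\Delta$ in place of the logarithm of the number of tests. Applying it to the tests and their complements gives two-sided error $\epsilon$ with $k=O(r\epsilon^{-2}\log2\Delta)$.

In the second part of the paper we apply the theorem to rounding. Hyperplane rounding can be simulated on every edge by $O(\epsilon^{-2}\log2\Delta)$ cuts (Theorem 2), and we prove a matching lower bound for all $\Delta\ge4$ and small $\epsilon$ (Theorem 3). So for every fixed $r\ge2$, the worst-case size of such a sample space is $\Theta(\epsilon^{-2}\log\Delta)$ in this range.

We do not determine the correct dependence on $r$. We do show that the bound $O(\epsilon^{-2}\log (r\Delta))$, which holds for independent variables, is false in general (Theorem 4).

### 1.1 Our techniques

We start from a large sample space and halve it repeatedly, as in the construction of $\epsilon$-approximations from low-discrepancy colorings [MWW93]. The usual halving step pairs up the samples and keeps one member of each pair. We let *each variable* decide which member it keeps. The decisions of a variable must be balanced for the tests that read it. They must also agree, on almost all pairs, with the decisions of the other variables in those tests.

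To get agreement, all variables follow one common walk, and each decides according to the signs of its final position. The progress of a test is measured by a smooth potential. A step changes this potential by a first-order term and a second-order term, which we treat differently.

The second-order terms obey a law of large numbers. With small enough steps, the method of conditional probabilities keeps all of them close to their means. The number of tests affects only the step size.

The first-order terms are where a union bound would normally be needed. However, the first-order term of a test is a sum of contributions, one from each of its variables, and we make each variable responsible for its own contributions. A variable can keep all of them under control by removing a single direction from the common step. This perturbs the second-order terms, but only by a rank-one amount per variable.

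Walking orthogonally to the gradient of a sum of weights is an idea from the discrepancy algorithm of Levy, Ramadas and Rothvoss [LRR17], which builds on [Ban10, LM15]. A common Brownian motion was used for rounding in [ABG+20]. The new ingredient is that each variable has its own weights and its own projection, and that the cost of the resulting disagreement does not depend on $n$.

### 1.2 Previous work

The bound $O(\epsilon^{-2}\log m)$ for $m$ arbitrary tests appears in several forms [New91, Alt94, LY94]. Halving with Spencer's theorem [Spe85] improves the logarithm to $\log(2+\epsilon^2m)$. Koller and Megiddo [KM94] match $m$ constraints exactly using about $m$ weighted points. All these bounds grow with $m$.

Bounds in terms of the degree are known for *independent* variables. Schulman [Sch92] constructs spaces that are exactly uniform on given neighborhoods, and the Lovász Local Lemma [EL75] gives error $\epsilon$ with $O(\epsilon^{-2}\log 2r\Delta)$ samples. The Local Lemma does not apply to hyperplane rounding, where all variables depend on the same random vector. We know of no earlier bound independent of $m$ for general distributions and tests.

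For all pairs of $n$ Euclidean points, the optimal dimension and sketch length are now known [LN17, AK17, Jai26]. Schechtman and Shraibman [SS09] showed that preserving a small set of distances can be as hard as preserving all of them; see also [JT26]. Those two papers concern multiplicative error in the distances, whereas our error is additive.

## 2 Preliminaries

An *assignment* is a point of a product $\Omega_1\times\dots\times\Omega_n$ of arbitrary measurable spaces. A *test* is a measurable function $f_e$ from assignments to $[0,1]$ that depends only on the coordinates in a nonempty set $S_e$, its *scope*. There are $m$ tests, and $\Delta_i$ is the number of scopes that contain $i$. A *sample space* is a list of assignments, repetitions allowed, with the uniform distribution.

We write $\Phi$ for the standard normal distribution function, $|\cdot|$ for the Euclidean norm, and $\mathbf e_1,\mathbf e_2,\dots$ for the standard basis. Running times count operations on real numbers. Evaluating a test, an elementary function, or $\Phi$ is one operation.

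We need three simple lemmas, which are proved in Appendix A. The first concerns a standard smoothing of the minimum [Nes05]. For $x\in\mathbb R^S$ and $\tau>0$, let

$$\operatorname{smin}_\tau(x)=\min_\alpha\Big\{\alpha\cdot x+\frac\tau2|\alpha|^2\Big\},$$

where $\alpha$ ranges over the probability vectors on $S$. The minimizer is unique and can be found by sorting $x$.

**Lemma 1.** *We have $\min_ix_i\le\operatorname{smin}_\tau(x)\le\min_ix_i+\tau/2$. If $\alpha$ is the minimizer for $x$, then for all $c\in\mathbb R$ and $z\in\mathbb R^S$,*

$$\operatorname{smin}_\tau(x+c\mathbf 1+z)=\operatorname{smin}_\tau(x)+c+\alpha\cdot z-\rho,\qquad\text{where } 0\le\rho\le\frac{|z|^2}{2\tau}.$$

The second lemma gives a slightly pessimistic estimate of the probability that a Brownian motion, now at position $y$ at time $t$, is positive at time $1$. For $0<\tau\le1$ and $0\le t\le1$, put

$$\nu=1-t+\tau^4,\qquad u=\Phi\Big(\frac{y-\tau}{\sqrt\nu}\Big),\qquad U(y,t)=(1-\tau)u+\tau u^2.$$

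Subscripts on $U$ and $u$ denote partial derivatives.

**Lemma 2.**

*(a) We have $0\le U\le1$. Moreover, $U(y,0)\ge\frac12-\tau$ for $y\ge0$, and $U(y,1)\le\tau$ for $y\le\tau/2$.*

*(b) $U_t+\frac12U_{yy}\ge\frac\tau4U_y^2$.*

*(c) $0\le U_y\le\nu^{-1/2}$ and $|U_{yy}|\le1/\nu$. All partial derivatives of $U$ of order at most three are $O(\tau^{-12})$.*

The third lemma is the form of the method of conditional probabilities that we use (compare [Spe77]).

**Lemma 3.** *In each of $T$ rounds we are shown $N$ vectors in $[-K,K]^m$, which may depend on our earlier choices, and must choose one of them. There is a deterministic rule, taking $O(Nm)$ time per round, such that in every coordinate the sum of the chosen vectors is at least the sum of the averages of the rounds minus $K\sqrt{2T\ln2m}$.*

## 3 Deterministic sample space reduction

Suppose we have a sample space of size $2N$, arranged in pairs $X^{s,+},X^{s,-}$ for $s=1,\dots,N$. Given a sign vector $\sigma_i\in\{+,-\}^N$ for each variable $i$, we form $N$ new assignments by

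$$X^s_i=X_i^{s,\sigma_{is}}.\tag{1}$$

If all variables in the scope of a test have the same sign at position $s$, then the test cannot distinguish $X^s$ from one of the two old assignments. We want this to happen often, and evenly for the two signs.

To make this precise, define a *demand* $e$ to consist of a nonempty set $S_e$ of variables, a sign $\theta_e=\pm1$, and a vector $b_e\in[0,1]^N$. Put $B_e=\sum_sb_{es}$. Position $s$ *serves* $e$ if $\sigma_{is}=\theta_e$ for all $i\in S_e$.

**Lemma 4.** *Suppose there are $m$ demands, variable $i$ occurs in at most $D_i$ of them, and $L_e\ge\sum_{i\in S_e}(1+\ln D_i)$. Then there are sign vectors $\sigma_1,\dots,\sigma_n$ such that every demand satisfies*

$$\sum_{s\text{ serves }e}b_{es}\ \ge\ \frac{B_e}2-6\sqrt{B_eL_e}.$$

*They can be found deterministically in time $(n+\sum_e|S_e|)\,(2N)^{O(1)}\log2m$.*

*Proof.* Demands with $B_e\le L_e$ hold trivially, and we discard them. For each remaining demand let $\tau_e=\sqrt{L_e/B_e}$. Since $1\le|S_e|\le L_e<B_e\le N$, we have

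$$N\ge2,\qquad |S_e|\le N,\qquad N^{-1/2}\le\tau_e<1.$$

Let $T=\lceil N^C\ln2m\rceil$, where $C$ is a sufficiently large absolute constant. The exponents hidden in $N^{O(1)}$ below do not depend on $C$.

**Step 1: the walk.** Time $t$ runs from $0$ to $1$ in $T$ equal steps. Variable $i$ keeps a position $x_i\in\mathbb R^N$, initially $0$. It also keeps a weight $w_{ie}$, initially $1$, for each demand with $i\in S_e$.

For a demand $e$ and a position $s$, let

$$y_{es}=\operatorname{smin}_{\tau_e}\big((\theta_ex_{is})_{i\in S_e}\big),$$

and let $(\alpha_{ies})_{i\in S_e}$ be the minimizer. The *potential* of $e$ is

$$\Psi_e=\sum_sb_{es}\,U(y_{es},t),$$

where $U$ is taken with parameter $\tau_e$. Its gradient with respect to $x_i$ is the vector $a_{ie}\in\mathbb R^N$ with entries

$$(a_{ie})_s=\theta_e\,b_{es}\,U_y(y_{es},t)\,\alpha_{ies}.$$

Let $g_i=\sum_{e:\,i\in S_e}w_{ie}\tau_ea_{ie}$, and let $Q_i$ be the orthogonal projection onto the span of $g_i$. Thus $Q_i$ has rank at most one.

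In one step we choose an index $j\in\{1,\dots,N\}$, by a rule given in Step 4, and put $\xi=\sqrt{N/T}\,\mathbf e_j$. Every variable computes

$$z_i=Q_i\xi,\qquad h_{ie}=a_{ie}\cdot(\xi-z_i).$$

Then all variables simultaneously update

$$x_i\leftarrow x_i+\xi-z_i,\qquad w_{ie}\leftarrow w_{ie}\Big(1-\frac{\tau_e}4h_{ie}\Big).$$

At time $1$ we set $\sigma_{is}=+$ if $x_{is}>0$, and $\sigma_{is}=-$ otherwise.

**Step 2: the first-order terms.** By Lemma 2(c), $|h_{ie}|\le\sqrt N\,\tau_e^{-2}\sqrt{N/T}\le1$, so the weights stay positive. Also

$$\sum_ew_{ie}\tau_eh_{ie}=g_i\cdot(\xi-z_i)=0.$$

Hence the total weight of variable $i$ never changes, and $w_{ie}\le D_i$ at all times. Taking logarithms and using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, we obtain

$$\sum_{\text{steps}}\Big(h_{ie}+\frac{\tau_e}4h_{ie}^2\Big)\ \ge\ -\frac4{\tau_e}\ln D_i.\tag{2}$$

This holds however the indices $j$ are chosen.

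**Step 3: the second-order terms.** Fix a demand, drop the subscript $e$, and let $r=|S|$. Consider one step, and put

$$\ell_s=\sum_{i\in S}\alpha_{is}(\xi_s-z_{is}).$$

By Lemma 1, the step changes $y_s$ by $\theta\ell_s-\rho_s$, where $0\le\rho_s\le\frac1{2\tau}\sum_{i\in S}z_{is}^2$. Here $|\ell_s|\le\sqrt{N/T}$ and $\rho_s\le N^{O(1)}/T$.

Expand $U$ around $(y_s,t)$, using Lemma 2(c) for the remainder. Since $U_y\ge0$ and $\sum_sb_sU_y\theta\ell_s=\sum_{i\in S}h_i$, the step changes $\Psi$ by at least

$$\sum_{i\in S}\Big(h_i+\frac\tau4h_i^2\Big)+q-N^{O(1)}T^{-3/2},\tag{3}$$

where

$$q=\sum_sb_s\Big[\frac{U_t}T+\frac12U_{yy}\ell_s^2-\frac{U_y}{2\tau}\sum_{i\in S}z_{is}^2\Big]-\frac\tau4\sum_{i\in S}h_i^2 .$$

All derivatives are evaluated at $(y_s,t)$. For every choice of $j$ we have $|q|\le N^{O(1)}/T$.

Let $\mathbb E$ denote the average over the $N$ choices of $j$, so that $T\,\mathbb E(a\cdot\xi)^2=|a|^2$ for every vector $a$. Put $\kappa_s=\sum_{i\in S}(Q_i)_{ss}$. These numbers are nonnegative, and $\sum_s\kappa_s\le r$ because each $Q_i$ has trace at most one. We need three averages.

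- Since $z_{is}=(Q_i\mathbf e_s)\cdot\xi$, we have $T\,\mathbb E\sum_{i\in S}z_{is}^2=\kappa_s$.
- We have $\ell_s=a\cdot\xi$ with $a=\sum_i\alpha_{is}(I-Q_i)\mathbf e_s$. This is a convex combination of vectors of norm at most one, and $|a|^2\ge2a_s-1\ge1-2\kappa_s$. Hence $1-2\kappa_s\le T\,\mathbb E\ell_s^2\le1$.
- Since $b_s\le1$ and $\sum_i\alpha_{is}^2\le1$, we have $T\,\mathbb E\sum_{i\in S}h_i^2\le\sum_{i\in S}|a_i|^2\le\sum_sb_sU_y^2$.

Substituting these and applying parts (b) and (c) of Lemma 2 gives

$$\begin{aligned}
T\,\mathbb Eq&\ge\sum_sb_s\Big[U_t+\frac12U_{yy}-\frac\tau4U_y^2\Big]-\sum_s\kappa_s\Big(|U_{yy}|+\frac{U_y}{2\tau}\Big)\\
&\ge-r\Big(\frac1\nu+\frac1{2\tau\sqrt\nu}\Big).
\end{aligned}$$

The expression in the last parentheses increases with $t$ and is evaluated at the start of each step. Comparing the sum with an integral, and using $\ln(1+x^4)\le2x$ for $x\ge0$, we get

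$$\sum_{\text{steps}}\mathbb Eq\ \ge\ -r\Big(\ln(1+\tau^{-4})+\frac1\tau\Big)\ \ge\ -\frac{3r}\tau.\tag{4}$$

**Step 4: choosing the steps.** In each step we compute the vector $(q_e)_e$ for each of the $N$ values of $j$, and choose $j$ by Lemma 3. Then every demand satisfies

$$\sum_{\text{steps}}q\ \ge\ \sum_{\text{steps}}\mathbb Eq-N^{O(1)}\sqrt{\frac{\ln2m}T}.$$

For $C$ large enough, this error and the sum of the remainders in (3) total at most $1$. Summing (3) over the steps and using (2) and (4), we find

$$\Psi(1)-\Psi(0)\ \ge\ -\frac4\tau\sum_{i\in S}\ln D_i-\frac{3r}\tau-1\ \ge\ -\frac{4L}\tau.$$

At time $0$ every $y_s$ is nonnegative, so $\Psi(0)\ge B/2-\tau B$. At time $1$, if position $s$ does not serve the demand, then $\theta x_{is}\le0$ for some $i\in S$. In that case $y_s\le\tau/2$ and $U(y_s,1)\le\tau$. Therefore

$$\sum_{s\text{ serves }e}b_s\ \ge\ \Psi(1)-\tau B\ \ge\ \frac B2-2\tau B-\frac{4L}\tau=\frac B2-6\sqrt{BL}.$$

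Each of the $T$ steps takes time $(n+\sum_e|S_e|)N^{O(1)}$. ∎

We now return to the tests. A test $f_e$ makes two demands with scope $S_e$: one with sign $+$ and entries $f_e(X^{s,+})$, and one with sign $-$ and entries $f_e(X^{s,-})$. Thus $D_i=2\Delta_i$, and we may take

$$L_e=\sum_{i\in S_e}\ln(6\Delta_i).$$

Let $p$ be the average of $f_e$ on the old space, and $p'$ its average on the assignments (1). The totals of the two demands satisfy $B^++B^-=2Np$. No position serves both demands, and $f_e\ge0$ at the positions that serve neither. Lemma 4 therefore gives

$$Np'\ \ge\ Np-6\sqrt{L_e}\,\big(\sqrt{B^+}+\sqrt{B^-}\big)\ \ge\ Np-12\sqrt{NpL_e}.$$

For nonnegative numbers, $p'\ge p-c\sqrt p$ implies $\sqrt{p'}\ge\sqrt p-c$. So one halving lowers $\sqrt p$ by at most $12\sqrt{L_e/N}$. Going from $2^Jk$ assignments down to $k$, the total loss is at most

$$12\sqrt{L_e/k}\,\sum_{j\ge0}2^{-j/2}\ \le\ 41\sqrt{L_e/k},$$

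whatever the value of $J$.

It remains to find a starting space of size $2^Jk$. Let $p_e$ be the expectation of $f_e$ under the given distribution $\mu$. It suffices that every test has average at least $p_e-\sqrt{p_e/k}$ on the starting space, since this lowers $\sqrt{p_e}$ by at most $1/\sqrt k\le\sqrt{L_e/k}$.

If we draw $2^Jk$ independent samples, the Chernoff bound shows that a given test violates this condition with probability at most $\exp(-2^{J-1})$. Hence a suitable starting space exists once $2^{J-1}\ge\ln2m$. If $\mu$ is uniform on a given list of $M$ assignments, we instead take the least $J$ with $2^J\ge M$ and repeat the list cyclically. Every average is then at least $(1-1/k)p_e$, which is also enough.

We have proved our main result.

**Theorem 1.** *Let $\mu$ be any distribution on assignments, and let $f_1,\dots,f_m$ be tests with expectations $p_1,\dots,p_m$. For every $k\ge1$ there is a sample space of size $k$, not necessarily contained in the support of $\mu$, on which the average $\hat p_e$ of every test satisfies*

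$$\sqrt{\hat p_e}\ \ge\ \sqrt{p_e}-42\sqrt{\frac1k\sum_{i\in S_e}\ln(6\Delta_i)}.$$

*If $\mu$ is uniform on a given list of $M$ assignments, the space can be found deterministically in time $(n+\sum_e|S_e|)\,(2Mk)^{O(1)}\log2m$.*

Adding the complementary tests $1-f_e$ doubles each $\Delta_i$ and gives a two-sided bound.

**Corollary 1.** *If every test reads at most $r$ variables and every variable is read by at most $\Delta$ tests, then for every $k\ge1$ there is a sample space of size $k$ with*

$$|\hat p_e-p_e|\le84\sqrt{\frac{r\ln12\Delta}k}\qquad\text{for all }e.$$

*The algorithmic statement of Theorem 1 also holds here.*

## 4 Derandomized rounding

A randomized rounding procedure is a distribution on assignments, and the constraints of the instance are tests. Corollary 1 uses nothing else about the procedure. We work out the case of hyperplanes and then list some other consequences.

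### 4.1 Hyperplane rounding

Let $G$ be a graph with $n$ vertices, $m$ edges and maximum degree $\Delta$, and let $v_1,\dots,v_n\in\mathbb R^d$ be unit vectors. A random hyperplane through the origin cuts the edge $ij$ with probability $\arccos(v_i\cdot v_j)/\pi$ [GW95]. Call a list of cuts *$\epsilon$-accurate* if, for every edge, the fraction of the cuts that cut it is within $\epsilon$ of this probability.

**Step 1: a first sample space.** Draw $O(\epsilon^{-2}\log2m)$ hyperplanes. By Hoeffding's inequality, their cuts are $(\epsilon/2)$-accurate with probability at least $1/2$. Check this, and repeat if necessary. This is the only use of randomness. Any deterministically constructed accurate list, for instance one obtained by the method of [EIO02], can be used instead.

**Step 2: reduction.** Apply Corollary 1 to this list with error $\epsilon/2$. The variables are the sides of the vertices, and each edge has one test, which indicates whether the edge is cut.

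**Theorem 2.** *For every graph of maximum degree $\Delta$, all unit vectors $v_1,\dots,v_n\in\mathbb R^d$ and every $\epsilon\in(0,1)$, there is an $\epsilon$-accurate list of $O(\epsilon^{-2}\log2\Delta)$ cuts. It can be found in expected time $(nd+m)(\epsilon^{-1}\log 2n)^{O(1)}$.*

For example, let $\gamma(G)$ be the largest number such that some distribution on cuts cuts every edge with probability at least $\gamma(G)$. This is the reciprocal of the fractional cut-covering number; see [BCST23] for its approximation by sampling hyperplanes. The semidefinite program that maximizes $\min_{ij\in E}(1-v_i\cdot v_j)/2$ has value at least $\gamma(G)$, and $\arccos(x)/\pi\ge0.878\,(1-x)/2$ by [GW95]. Theorem 2 therefore turns an optimal solution into $O(\epsilon^{-2}\log2\Delta)$ cuts such that every edge is cut by at least a $0.878\,\gamma(G)-\epsilon$ fraction of them.

For a vector 3-coloring, every edge is cut by at least a $2/3-\epsilon$ fraction of the list. So for every set of edges, some member of the list cuts that fraction of the set. This is the property that [EIO02, Section 4.2] uses in each round of the simpler rounding procedure of [KMS98]. The number of colors is unchanged, but the list searched in each round no longer grows with $n$.

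### 4.2 Other consequences

*Covering constraints.* Suppose each constraint of a constraint satisfaction problem has at most $r$ variables, and each variable occurs in at most $\Delta$ constraints. Suppose also that some distribution satisfies every constraint with probability at least $p>0$. In Theorem 1, every $\hat p_e$ is positive once $k>42^2r\ln(6\Delta)/p$. Hence there are $O(rp^{-1}\log2\Delta)$ assignments such that each constraint is satisfied by at least one of them.

*Dimensionality reduction in Hamming space.* Place strings in $\Sigma^d$, over any alphabet $\Sigma$, on the vertices of a graph of maximum degree $\Delta$. Their $d$ columns form a sample space. Corollary 1 deterministically produces strings of length $O(\epsilon^{-2}\log2\Delta)$ that preserve the relative Hamming distance on every edge up to $\pm\epsilon$.

*Simultaneous messages.* Suppose two players with shared randomness each send $c$ bits to a referee who sees only the messages, and the referee answers a yes/no question correctly with probability at least $2/3$. Suppose there are finitely many inputs, and each belongs to at most $\Delta$ legal input pairs. Take the message for each input as a variable, and correctness on each legal pair as a test. Corollary 1 and a majority vote give a deterministic protocol with messages of $O(c\log2\Delta)$ bits, whatever the length of the inputs.

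## 5 Lower bounds

Our first lower bound shows that Theorem 2, and hence Corollary 1 for fixed $r\ge2$, is optimal. It needs no relation between $\epsilon$ and $\Delta$.

**Theorem 3.** *There are constants $c,\epsilon_0>0$ with the following property. For all $\Delta\ge4$ and $0<\epsilon\le\epsilon_0$, there is a graph of maximum degree $\Delta$, with unit vectors on its vertices, for which every $\epsilon$-accurate list has at least $c\,\epsilon^{-2}\log\Delta$ cuts.*

The second shows that dependence has a real cost when the scopes are large. For independent variables, the Local Lemma would give a space of size $O(\log r)$ in the following situation.

**Theorem 4.** *For infinitely many $r$ there are a distribution on binary variables and tests of expectation at least $0.9$, each reading at most $r$ variables and with each variable read by at most $r$ tests, such that the following holds. Every sample space on which all tests have average at least $1/2$ has size $\Omega\big((\log r/\log\log r)^2\big)$.*

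The proofs are in Appendices B and C.

## A Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1.* Every probability vector satisfies $\alpha\cdot x\ge\min_ix_i$, and the point mass at a smallest coordinate has objective value $\min_ix_i+\tau/2$. This proves the first claim.

Adding $c\mathbf 1$ to $x$ adds $c$ to the objective, so we may assume $c=0$. Using $\alpha$ as a candidate for $x+z$ shows that $\rho\ge0$. For any probability vector $\beta$, strong convexity gives

$$\beta\cdot x+\frac\tau2|\beta|^2\ge\operatorname{smin}_\tau(x)+\frac\tau2|\beta-\alpha|^2 .$$

We also have $\beta\cdot z\ge\alpha\cdot z-\frac\tau2|\beta-\alpha|^2-\frac1{2\tau}|z|^2$. Adding the two inequalities and minimizing over $\beta$ gives $\rho\le|z|^2/(2\tau)$. ∎

*Proof of Lemma 2.* We use the bounds $0\le\Phi'\le0.4$ and $|\Phi''|\le1/4$.

(a) Since $U=u-\tau u(1-u)$, we have $\max(0,u-\tau/4)\le U\le u$. If $t=0$ and $y\ge0$, then $u\ge\Phi(-\tau)\ge\frac12-0.4\tau$. If $t=1$ and $y\le\tau/2$, then $u\le\Phi(-1/(2\tau))\le0.8\tau$, because $\Phi(-x)\le\Phi'(x)/x$ for $x>0$.

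(b) Differentiating gives

$$U_y=(1-\tau+2\tau u)\,u_y,\qquad U_{yy}=(1-\tau+2\tau u)\,u_{yy}+2\tau u_y^2,$$

where $0\le1-\tau+2\tau u\le2$. The function $u$ satisfies $u_t+\frac12u_{yy}=0$. Hence $U_t+\frac12U_{yy}=\tau u_y^2\ge\frac\tau4U_y^2$.

(c) We have $0\le u_y\le0.4\,\nu^{-1/2}$ and $|u_{yy}|\le1/(4\nu)$. The formulas above then give $0\le U_y\le0.8\,\nu^{-1/2}$ and $|U_{yy}|\le0.82/\nu$.

The $j$-th derivative of $u$ in $y$ is $O(\nu^{-j/2})$ for fixed $j$. By the heat equation, a derivative in $t$ counts as two derivatives in $y$. Since $\tau^4\le\nu\le2$, all derivatives of $U$ of order at most three are $O(\tau^{-12})$. ∎

*Proof of Lemma 3.* Let $Z_e$ be the sum of the averages minus the sum of the chosen vectors so far, in coordinate $e$. Put $\lambda=K^{-1}\sqrt{2\ln(2m)/T}$. In each round, choose the vector that minimizes the new value of $\sum_e\exp(\lambda Z_e)$.

By Hoeffding's lemma, a uniformly random choice multiplies this sum by at most $\exp(\lambda^2K^2/2)$ in expectation. The best choice does at least as well. At the end, therefore,

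$$Z_e\le\frac{\ln m}\lambda+\frac{\lambda K^2T}2\le K\sqrt{2T\ln2m}.\qquad∎$$

## B Proof of Theorem 3

We combine an encoding argument with sparse vectors, as in [LN17], with degree reduction by expanders, as in [PY91].

We use Friedman's theorem [Fri08]: for every $D\ge3$ and every sufficiently large even number of vertices, there is a $D$-regular graph whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{D-1}+0.1$. For $D=\Delta-1$, the nontrivial eigenvalues of the random walk matrix $W$ then have absolute value at most

$$\beta=\min\{0.98,\ 3/\sqrt\Delta\}.$$

**The instances.** Let $\epsilon_0=1/4000$, $s=\lfloor(4000\epsilon)^{-2}\rfloor$ and $N=s\Delta$. Index the standard basis of $\mathbb R^N$ by the pairs $a=(j,c)\in[s]\times[\Delta]$. An array $\omega\in[\Delta]^{N\times s}$ defines unit vectors

$$u_b=\frac1{\sqrt s}\sum_{j=1}^s\mathbf e_{(j,\omega_{bj})},\qquad b=1,\dots,N.$$

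Let $R$ be a large even number. For each of the $N^2$ pairs $(a,b)$, create $R$ edges on new vertices. One endpoint of each edge carries $\mathbf e_a$ and belongs to the *cloud* of $a$. The other carries $u_b$ and belongs to the cloud of $b$. There are $2N$ clouds, each with $NR$ vertices. Place one of the expanders above on each cloud. The resulting graph is $\Delta$-regular and does not depend on $\omega$.

Suppose that each $\omega$ has an $\epsilon$-accurate list of at most $k$ cuts. Such a list gives every vertex a binary string. We measure the distance between strings by the fraction of positions in which they differ.

**Each cloud has a center.** The endpoints of an edge inside a cloud carry the same vector, so their strings are at distance at most $\epsilon$. Hamming distance is a squared Euclidean distance. By the spectral gap, the average distance between two independent uniform vertices of the cloud is therefore at most $\epsilon/(1-\beta)\le50\epsilon$. Hence some string of the cloud, its *center*, is within $100\epsilon$ of the strings of a set $A$ containing at least half of the cloud.

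Let $Z$ be the set of vertices of the cloud at distance more than $150$ from $A$ in the expander. Then $\mathbf 1_A\cdot W^{150}\mathbf 1_Z=0$. The eigenvalue bound implies that the product of the densities of $A$ and $Z$ is at most $\beta^{300}$. So $Z$ has density at most

$$2\beta^{300}\le\frac{18}\Delta\,(0.98)^{298}\le\frac1{20\Delta}.$$

Every vertex of the cloud outside $Z$ has a string within $250\epsilon$ of the center.

**The centers almost determine $\omega$.** Call a pair $(a,b)$ *good* if one of its $R$ edges has both endpoints within $250\epsilon$ of their centers. At most $N^2/(10\Delta)=sN/10$ pairs are not good.

For a good pair, the distance between the two centers is within $501\epsilon$ of $\arccos(\mathbf e_a\cdot u_b)/\pi$. Write $a=(j,c)$. This probability equals $1/2$ if $\omega_{bj}\ne c$, and is at most $1/2-1/(\pi\sqrt s)$ if $\omega_{bj}=c$. The gap is more than $1002\epsilon$, so a fixed threshold distinguishes the two cases.

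A pair that is not good can spoil only one entry of $\omega$. Thus a fixed decoding rule recovers all but at most $sN/10$ entries of $\omega$ from the $2N$ centers. There are at most $2^{2Nk+1}$ possibilities for the centers, at most $2^{sN}$ for the set of wrong entries, and at most $\Delta^{sN/10}$ for their true values. Therefore

$$\Delta^{sN}\le2^{2Nk+1}\,2^{sN}\,\Delta^{sN/10}.$$

Since $\Delta\ge4$, this gives $3k\ge s\,(0.9\log_2\Delta-1)\ge0.4\,s\log_2\Delta$. ∎

## C Proof of Theorem 4

The proof is a discrete version of the topological argument that bounds the chromatic number of Borsuk graphs.

Fix $d\ge2$ and put $\rho=\lceil3\sqrt d\,\rceil$ and $r=2(2d+3)^\rho$. Let $Z$ be the set of integer points on the boundary of the cube $[-R,R]^{d+1}$, where $R$ is a large integer. There is one binary variable for each antipodal pair of points, so an assignment is an odd function $F:Z\to\{\pm1\}$. The distribution is $F(z)=\operatorname{sgn}(g\cdot z)$ for a standard Gaussian vector $g$.

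For $z\in Z$, the test $f_z$ equals $1$ if $F$ is constant on the points of $Z$ within $\ell_1$-distance $\rho$ of $z$, and equals $0$ otherwise. There are at most $(2d+3)^\rho$ such points. So every test reads at most $r$ variables, and every variable is read by at most $r$ tests. As $R\to\infty$, the angles between these points tend to zero uniformly in $z$. We may therefore choose $R$ so that every test has expectation at least $0.9$.

Now let $F_1,\dots,F_k$ be any assignments with $k\le d$. Extend each of them multilinearly to the unit $d$-dimensional cells of the boundary. This gives a continuous odd map from a $d$-dimensional sphere to $\mathbb R^k$, which has a zero by the Borsuk-Ulam theorem.

The value of a multilinear extension at a point is an expectation under a product distribution $P$ on the corners of a cell containing the point. At the zero, every $F_s$ takes each sign with $P$-probability exactly $1/2$.

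For a product distribution on $d$ coordinates and any set $A$, the bounded differences inequality gives

$$P(A)\cdot P\big(\operatorname{dist}(z,A)\ge\rho\big)\le e^{-\rho^2/2d},$$

where $\operatorname{dist}$ is Hamming distance [McD98]. Apply this to the two sets $\{F_s=1\}$ and $\{F_s=-1\}$. If $f_z(F_s)=1$, then $z$ is at distance more than $\rho$ from one of them. For $z$ drawn from $P$, this has probability at most $4e^{-9/2}<0.05$.

Averaging over $s$, we find a corner $z$ whose test has average less than $0.05$ on $F_1,\dots,F_k$. A sample space as in the theorem must therefore have more than $d$ members. Since $\log r=\Theta(\sqrt d\log d)$, we have $d=\Omega\big((\log r/\log\log r)^2\big)$. ∎
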